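# The Hardness of Inverting Large-batch Gradients at Any Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient shared during distributed training can reveal the batch on which it was computed. Efficient attacks with guarantees are known for wide networks when the inputs are linearly independent. We ask whether enough width makes every batch efficiently recoverable, and show that it does not, assuming the hardness of Learning with Errors. For two-layer ReLU networks with Gaussian weights and biases bounded away from zero, we construct batches of polynomial size whose gradient is computationally indistinguishable from data-independent noise, at every polynomial width. No noise is added: the attacker sees all the weights, and the whole gradient to any prescribed polynomial number of bits. The batch can contain close copies of arbitrary chosen inputs, and the same gradient determines those copies. Gradient inversion therefore has a statistical-computational gap that no polynomial width closes.

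## 1 Introduction

In federated learning, a client keeps its examples and sends only their aggregated gradient. *Gradient inversion* attacks reconstruct examples from this message [1, 2]. A common recommendation is to aggregate over a large batch, since the known attacks then degrade [3].

Theory has mostly favored the attacker. Wang, Lee and Lei [4] recover a batch from one gradient of a sufficiently wide random network by tensor decomposition. SPEAR [5] recovers batches exactly from ReLU networks, in time exponential in the batch size. Both guarantees need linearly independent inputs.

The known lower bounds are statistical, and rely on a defense such as added noise [6, 7]. They say nothing once the gradient determines the batch, which happens when the network is wide enough. This leaves the following question:

> *If a network is so wide that its gradient determines the batch, can the batch be recovered in polynomial time?*

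**Our contribution.** We answer this question negatively, under the Learning with Errors (LWE) assumption. We first show that at a fixed polynomial width, the gradient of a two-layer ReLU network determines every isolated example of every batch.

We then construct, for arbitrary target inputs, a batch that contains an isolated close copy of each target and has a pseudorandom gradient. The batch is independent of the network, and one batch distribution works for all polynomial widths. After a random rotation, no efficient attack approximates any of its inputs substantially better than a random guess.

To our knowledge, this is the first lower bound from a standard cryptographic assumption for inverting the undefended gradient of a randomly initialized network. It shows that efficient attacks need an assumption on the batch beyond what identifiability requires.

## 2 Related Work

**Gradient inversion.** Besides [4, 5], Li et al. [8] formulate inversion as a hidden subset sum problem and study the cost of lattice attacks on it. The bounds in [6, 7] apply to all estimators, so they cannot separate efficient attacks from inefficient ones. We give a reduction that applies to all efficient attacks, in a regime where an inefficient one succeeds.

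**Hardness of learning networks.** Exchanging the roles of weights and inputs turns inversion into the problem of learning a one-hidden-layer network from Gaussian examples, labeled by both its value and its gradient. With noisy values alone, hardness follows from continuous LWE [11, 12] through periodic ridge functions [13, 14]. With noiseless values, hardness is known for two hidden layers [15]. Ridge constructions fail in our setting, because a single gradient of a ridge function points along its secret direction.

**Techniques.** We use moment matching along a hidden direction [16], and Gaussians of complementary covariance, as in lattice trapdoor sampling [17]. Our reduction shifts LWE samples to produce functions of the key [18], applies rejection sampling [12], and lifts samples from the torus to Gaussian space [11]. Using one LWE instance to supply the noise for another is the idea behind Kim's chained pseudorandom functions [19]. Our chain is additive, so it fits in one hidden layer, and it also hides derivatives.

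## 3 Setup and Preliminaries

Let $d$ be the input dimension. Fix an integer-valued polynomial $\kappa=\kappa(d)\ge d$, and let $\rho=2^{-\kappa}$.

**Networks.** We consider
$$f(x)=\sum_{j=1}^{2m}c_j[\langle w_j,x\rangle+b_j]_+ .$$
For $j\le m$, the weights $w_j\sim\mathcal N(0,I_d)$ are independent and $c_j=1$. The biases are independent of the weights and satisfy $1/\kappa\le|b_j|\le1$. They may be random, or equal to a constant such as $0.1$. Neuron $j+m$ is a copy of neuron $j$ with $c_{j+m}=-1$. This is the usual symmetric initialization, under which $f\equiv0$. We call $m$ the width.

**Gradients.** A batch is a list $S=\{(x_i,y_i)\}_{i=1}^B$ in $\mathbb R^d\times\mathbb R$, with loss $\frac12\sum_i(f(x_i)-y_i)^2$. Up to known signs, the gradient with respect to $(c_j,w_j,b_j)$ is $g_S(w_j,b_j)$, where
$$g_S(w,b)=\sum_{i=1}^B y_i\,\mathbf 1\{\langle w,x_i\rangle+b>0\}\,\big(\langle w,x_i\rangle+b,\ x_i,\ 1\big).$$

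**Definition 1 (View).** The *view* of $S$ consists of all pairs $(w_j,b_j)$, together with the vectors $g_S(w_j,b_j)$ rounded coordinatewise to the nearest multiple of $\rho$.

**Definition 2 (Blank view).** Define the linear map
$$\mathcal T_{w,b}(Y_0,Y)=\big(|b|Y_0,\ \operatorname{sgn}(b)Y,\ \operatorname{sgn}(b)(Y_0-\langle w,Y\rangle/b)\big).$$
The *blank view* with parameter $\sigma$ replaces each $g_S(w_j,b_j)$, before rounding, by $\mathcal T_{w_j,b_j}(\sigma\xi_{j,0},\xi_j)$. Here the $(\xi_{j,0},\xi_j)\sim\mathcal N(0,I_{d+1})$ are independent of each other and of the network.

**Computational model.** *Efficient* means computable by randomized circuits of size polynomial in $d$. A quantity is *negligible* if it is $d^{-\omega(1)}$, and an event has *overwhelming* probability if it fails with negligible probability. Two distributions are *indistinguishable* if every efficient test has negligible advantage between them. As in [11, 12], reals are handled to sufficiently many polynomial bits, and we suppress the resulting negligible errors. Let $\mathbb T=\mathbb R/\mathbb Z$.

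**Assumption 1 (LWE).** Let $t$ be uniform in $\{\pm1\}^d$. Any polynomial number of samples $(a,\langle a,t\rangle+e \bmod 1)$, with $a$ uniform in $\mathbb T^d$ and $e\sim\mathcal N(0,1/100)$, is indistinguishable from the same number of uniform samples in $\mathbb T^{d+1}$.

This form follows from the usual decision LWE assumption [9], with uniform secrets, polynomial modulus $q$ and inverse-polynomial noise rate. Micciancio [10] passes to $\pm1$ secrets, multiplying the dimension by $O(\log q)$ and the noise by $O(\sqrt d)$. Gupte, Vafa and Vaikuntanathan [11] pass from $\mathbb Z_q$ to the torus. Further noise can always be added.

## 4 Main Results

We first show that the gradient contains the batch, and then that the batch can be inaccessible. The proofs are in the appendices.

**Warmup: width determines the batch.** Call an example $(x_i,y_i)$ *$\delta$-isolated* if $1/2\le\|x_i\|\le2$, $|y_i|>2\rho$, and $\|x_i-x_l\|\ge\delta$ for all $l\ne i$.

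**Theorem 1.** *Let the biases be i.i.d., and let $0<\delta\le1$. There is an absolute constant $C_0$ such that, if*
$$m\ge C_0\,\frac{\kappa B^2d}{\delta}\log^2\frac{2\kappa Bd}{\delta},$$
*then the following holds with probability at least $1-e^{-d}$. Whenever two batches $S,S'$ of at most $B$ examples have the same view, the input of every $\delta$-isolated example of $S$ is within distance $\delta$ of an input of $S'$.*

An unbounded attacker can therefore output any consistent batch of at most $B$ examples. It needs neither linear independence nor a prior on the data.

**Batches with pseudorandom gradients.** Our main result shows that efficient attackers are in a different position.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $z_0,\dots,z_{n-1}\in\mathbb R^d$ be arbitrary unit vectors, with $n\le\kappa$. There is a random batch $S$, independent of the network and of its width, with the following properties.*

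1. *With overwhelming probability, $B\le\kappa^{13}$, and $\|x_i\|\le\kappa^3$ and $|y_i|\le\kappa$ for all $i$.*
2. *With overwhelming probability, each $z_k$ is within $1/\kappa$ of the input of a $\kappa^{-5}$-isolated example.*
3. *For every polynomial width and every choice of biases, the view of $S$ is indistinguishable from a blank view. The parameter $\sigma$ depends only on $d,\kappa,n$.*

We draw three consequences. First, with i.i.d. biases and any polynomial width $m\ge\kappa^{34}$, exhaustive search returns at most $\kappa^{13}$ inputs that include a $2/\kappa$-approximation of every target. An efficient attacker cannot even tell which of two known lists of $n$ targets was used.

Second, the targets are not hidden by being faint. An example contributes a vector of norm $|y_i|\|x_i\|$ to the weight gradient of an active neuron. For the copies of the targets, this is within a factor $O(\log^2d)$ of the maximum over the batch (Lemma 5).

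Third, the batch need not outnumber the coordinates. Appending zeros to the inputs appends zeros to the gradient. For every constant $\gamma>0$, the hardness therefore persists in an ambient dimension $D=\mathrm{poly}(d)$ with $B\le D^\gamma$.

**No input can be approximated.** Theorem 2 protects the targets. After a random rotation, all the inputs are protected.

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\gamma>0$. Apply one Haar-random orthogonal matrix to all inputs of the batch in Theorem 2. Consider any efficient attack that receives the view at a polynomial width and outputs a list of unit vectors. With overwhelming probability, every output $\hat x$ and every input $x_i$ satisfy*
$$|\langle\hat x,x_i\rangle|\le d^{-1/2+\gamma}\|x_i\|.$$

The exponent $1/2$ is optimal, since a random unit vector has correlation of order $d^{-1/2}$.

**Outline of the construction.** Examples on a line through the origin can make the gradient a periodic ridge function of the neuron. We choose its waveform so that value and slope have Gaussian moments to high order.

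Suppose that the ridge is observed in much larger Gaussian noise, whose covariance lacks exactly the variance that the ridge supplies. We show under LWE that the sum looks like Gaussian noise with the full covariance. One ridge thus turns noise into slightly more pseudorandom noise, which can hide another ridge. A polynomially long chain amplifies exponentially small noise to unit scale. The initial noise lies far below the rounding precision, so it can be omitted.

## 5 Conclusion

We showed that, under LWE, a gradient can determine its batch and still reveal nothing about chosen inputs to an efficient observer, at every polynomial width.

This is a worst-case result and not a practical defense. Our batches contain many collinear inputs with oscillating real labels, their size grows with the number of reported bits, and the exponents are not optimized. The proof also needs the biases to stay away from zero. Networks without biases, deeper networks, and gradients of unlimited precision remain to be understood.

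## A Proof for the Warmup

We use the following fact. A Gaussian variable $N$ with any mean $\mu$, standard deviation $s\ge0$ and $\mathbb EN^2>0$ satisfies
$$\Pr\big(|N|\le\lambda\sqrt{\mathbb EN^2}\big)\le4\lambda. \tag{A.1}$$
If $s\ge|\mu|$, this follows by bounding the density by $1/(s\sqrt{2\pi})$. If $0<s<|\mu|$ and $\lambda\le1/4$, the interval lies in $[-|\mu|/2,|\mu|/2]$, where the density is at most $1/(2|\mu|)$. The remaining cases are immediate.

*Proof of Theorem 1.* Let $D(w,b)$ be the last coordinate of $g_S-g_{S'}$. Equal views imply $|D(w_j,b_j)|\le\rho$ for every $j$.

Suppose that $(x_i,y_i)$ is $\delta$-isolated and that no input of $S'$ is within $\delta$ of $x_i$. Fix $b$, put $\bar x=x_i/\|x_i\|$, and write $w=w_\perp+s\bar x$. The indicator of $x_i$ switches at $s_0=-b/\|x_i\|\in[-2,2]$.

Let $x$ be any other input of either batch, and let $\ell=\|x-x_i\|\ge\delta$. At $s=s_0$, its preactivation is
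$$N=\langle w_\perp,x-x_i\rangle-\frac{b\,\langle\bar x,x-x_i\rangle}{\|x_i\|},\qquad\text{so that}\qquad \sqrt{\mathbb EN^2}\ge\frac{\ell}{2\kappa}.$$
The derivative of this preactivation in $s$ has absolute value at most $2+\ell\le3\ell/\delta$. Let $r=\delta/(100\kappa B)$. By (A.1), the preactivation vanishes somewhere on $[s_0-r,s_0+r]$ with probability at most $24\kappa r/\delta$.

By a union bound, with probability at least $1/2$ over $w_\perp$, only the indicator of $x_i$ switches on this interval. In that case $D$ is constant on each open half of the interval, and the two values differ by $|y_i|>2\rho$. Each half has Gaussian mass at least $r/250$. Hence
$$\Pr_{w,b}(|D|>\rho)\ge r/500.$$

The sets $\{|D|>\rho\}$ are computed by a fixed architecture of linear threshold units with $O(Bd)$ weights. They therefore have VC dimension $V=O(Bd\log(2Bd))$ [21]. By the $\varepsilon$-net theorem [22], $O((V\log(1/\varepsilon)+d)/\varepsilon)$ independent neurons hit every such set of measure at least $\varepsilon$, with probability at least $1-e^{-d}$. Taking $\varepsilon=r/500$ contradicts the equality of the views. ∎

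## B Proofs for a Single Ridge

### B.1 Notation

From now on, $d$ is sufficiently large and $\Gamma=\ln d$. We write $\mathrm e(x)=\exp(2\pi\mathrm ix)$ and $t^I=\prod_{i\in I}t_i$.

Let $G\sim\mathcal N(0,1)$, and let $\mathrm{He}_j(x)=\mathbb E(x+\mathrm iG)^j$ be the Hermite polynomials. They are orthogonal under $\mathcal N(0,1)$, with squared norms $j!$. By Minkowski's inequality,
$$|\mathrm{He}_j(x)|\le\mathbb E(|x|+G)^j\le(|x|+\sqrt j)^j. \tag{B.1}$$
Mehler's formula states that, for $|\varrho|<1$, the density of $\mathcal N(\varrho x,1-\varrho^2)$ relative to $\mathcal N(0,1)$ at $y$ is $\sum_{j\ge0}\varrho^j\mathrm{He}_j(x)\mathrm{He}_j(y)/j!$.

### B.2 Helper Lemmas

The first lemma builds the waveform, by an averaging-set argument in the manner of [20].

**Lemma 1.** *For every $J$ there are $\tau>0$ and a continuous, $1$-periodic, piecewise linear function $\Psi$ that vanishes near $0$, with the following property. For $\phi$ uniform in $\mathbb T$, the pair $(\Psi(\phi)/\tau,\Psi'(\phi))$ has the same moments of total degree at most $J$ as $\mathcal N(0,I_2)$.*

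*Proof.* A *pulse* with parameters $h,\ell>0$ moves from $0$ to $h$ to $-h$ to $0$, with slopes $\ell,-\ell,\ell$. Its length is $4h/\ell$. The integral of $(\text{value})^p(\text{slope})^q$ over it vanishes unless $p$ and $q$ are both even. In that case it equals $4f_{pq}(h,\ell)$, where
$$f_{pq}(h,\ell)=\frac{h^{p+1}\ell^{q-1}}{p+1}.$$
Let $\mathbf f$ be the vector of these functions for even $p,q\le J$, and let $\mathbf m=(\mathbb EG^p\,\mathbb EG^q)_{p,q}$. Since $\mathbb EG^{p+2}=(p+1)\mathbb EG^p$,
$$\mathbf m=\int_0^\infty\!\!\int_0^\infty\mathbf f(h,\ell)\,\frac2\pi\,h\ell\,e^{-(h^2+\ell^2)/2}\,dh\,d\ell .$$
It follows that $\mathbf m$ is interior to the convex cone generated by the values of $\mathbf f$. Otherwise some nontrivial linear combination of the $f_{pq}$ would be nonnegative with nonpositive integral. It would then vanish, contradicting their linear independence. Thus $\mathbf m'$, obtained by lowering the $(0,0)$ entry of $\mathbf m$ by a small $\lambda>0$, is also interior.

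The functions $\partial_hf_{pq}=h^p\ell^{q-1}$ are linearly independent. Choose finitely many points at which the vectors $\partial_h\mathbf f$ form a basis. Because $\mathbf m'$ is interior, it is a finite combination of values of $\mathbf f$, with positive weights, that includes all these points. By the implicit function theorem, we can move the weights to nearby positive rationals and restore equality by adjusting $h$ at the chosen points.

Clearing denominators gives a finite list of pulses and a number $Q>0$ with $\sum_i4\mathbf f(h_i,\ell_i)=Q\mathbf m'$. The pulses have total length $Q(1-\lambda)$. Concatenate them, and add a zero segment of length $Q\lambda/2$ at each end, to obtain $\Psi_0$ on $[0,Q]$. Then take $\Psi(\phi)=\Psi_0(Q\phi)/Q$ and $\tau=1/Q$. ∎

We let $J=J(d)\to\infty$ so slowly that each of the following is at most $\Gamma$:

- $J$, $\tau$, $1/\tau$, $\|\Psi/\tau\|_\infty$ and $\|\Psi'\|_\infty$;
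- the number of kinks per period;
- the reciprocal of the distance between any two kinks, or between a kink and $0$;
- the reciprocal of $|\Delta_\omega|$, where $\Delta_\omega$ is the change of slope at a kink $\omega$.

This is possible because all these quantities are bounded for each fixed $J$. Our circuits have $\Psi$ built in.

The next lemma uses LWE samples to produce a density that depends on the unknown key.

**Lemma 2.** *Let $P\in2\mathbb Z^d$, $I\subseteq[d]$, let $1\le\nu<2^d$ be an integer, and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1/2$. There is an efficient procedure that takes these parameters and $d$ samples in $\mathbb T^{d+1}$, and outputs $a\in\mathbb T^d$. Up to total variation $2^{-d}$, its output is uniform if the samples are uniform. If they are LWE samples with key $t$, its output has density*
$$1+\operatorname{Re}\big[\zeta\,t^I\,\mathrm e(\nu\langle a,P+t\rangle)\big].$$

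*Proof.* An LWE sample $(a',\phi')$ satisfies $\mathbb E[\mathrm e(\phi')\mid a']=c\,\mathrm e(\langle a',t\rangle)$, where $c=e^{-\pi^2/50}>1/2$. Put
$$a''=a'-\tfrac14\mathbf 1_I,\qquad \chi=c^{-1}\,\mathrm i^{-|I|}\,\mathrm e(\phi'+\langle a'',P\rangle).$$
Since $\mathrm e(t_i/4)=\mathrm it_i$, we have $\mathbb E[\chi\mid a'']=t^I\mathrm e(\langle a'',P+t\rangle)$. For a uniform sample, this conditional expectation is zero.

Accept $a''$ with probability $(1+\operatorname{Re}[\zeta\chi])/2\in[0,1]$. The integer vector $P+t$ is nonzero, so the overall acceptance probability is $1/2$ in both cases. The first accepted point has the required law for $\nu=1$. Represent it in $[0,1)^d$ and output $a=(a''+\mathbf j)/\nu$, with $\mathbf j$ uniform in $\{0,\dots,\nu-1\}^d$. The density of the output at $a$ is the density of $a''$ at $\nu a$. ∎

### B.3 Main Proof

**Lemma 3.** *Let $0<\epsilon_0,\epsilon\le d^{-3}$. Let $P\in2\mathbb Z^d$ have polynomial norm, and let $\alpha>0$ satisfy $\alpha(\|P\|+\sqrt d)\le2$. For $t\in\{\pm1\}^d$, put $u=\alpha(P+t)$. Let $\mathcal Q_t$ be the law of $(a,Z_0,Z)$, where $a$ is uniform in $\mathbb T^d$, $\phi=\langle a,P+t\rangle$, and*
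$$Z_0=\epsilon_0\frac{\Psi(\phi)}\tau+\sqrt{1-\epsilon_0^2}\,\xi_0,\qquad Z=\epsilon\,\Psi'(\phi)\,u+(I-\epsilon^2uu^\top)^{1/2}\xi,$$
*for an independent $(\xi_0,\xi)\sim\mathcal N(0,I_{d+1})$. Let $\mathcal Q$ be the law of $(a,\xi_0,\xi)$. Under Assumption 1, polynomially many samples from $\mathcal Q_t$, with one uniform key $t$, are indistinguishable from samples from $\mathcal Q$.*

*Proof.* We approximate $\mathcal Q_t$ by a mixture of the densities in Lemma 2, with mixing weights that do not depend on $t$.

*Expanding the density.* Define
$$g_{pq}(\phi)=\mathrm{He}_p(\Psi(\phi)/\tau)\,\mathrm{He}_q(\Psi'(\phi)),$$
$$H_q(u,Z)=\|u\|^q\,\mathrm{He}_q\Big(\frac{\langle u,Z\rangle}{\|u\|}\Big)=\sum_{l\le q/2}(-1)^l\binom q{2l}(2l-1)!!\,\|u\|^{2l}\langle u,Z\rangle^{q-2l}. \tag{B.2}$$
Mehler's formula, applied to $Z_0$ and to the component of $Z$ along $u$, gives
$$\frac{d\mathcal Q_t}{d\mathcal Q}=\sum_{p,q\ge0}\frac{\epsilon_0^p\epsilon^q}{p!\,q!}\,\mathrm{He}_p(Z_0)\,H_q(u,Z)\,g_{pq}(\phi). \tag{B.3}$$

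*Truncating the expansion.* We make three changes to (B.3), each negligible in $L^1(\mathcal Q)$.

First, drop the terms with $p+q>J$. For $|x|\le\Gamma$, (B.1) gives $\mathrm{He}_j(x)^2/j!\le(4e\Gamma^2)^j$. Since $\|u\|\le2$, orthogonality bounds the squared $L^2$ norm of the dropped terms by
$$\sum_{j>J}(j+1)(16e\Gamma^2d^{-6})^j\le d^{-J}.$$

Second, truncate the Fourier series of $g_{pq}$ for $1\le p+q\le J$. The phase $\phi$ is uniform, and $\hat g_{pq}(0)=0$ by Lemma 1. The function $g_{pq}$ has at most $\Gamma$ polynomial pieces, each of degree at most $J$, and $\|g_{pq}\|_\infty\le d^{(p+q)/2}$. Its variation over a period is therefore at most $2\Gamma(J+1)d^{(p+q)/2}$. Hence
$$|\hat g_{pq}(\nu)|\le\frac{\Gamma(J+1)\,d^{(p+q)/2}}{\pi|\nu|}. \tag{B.4}$$
The factor multiplying $g_{pq}$ in (B.3) is independent of $\phi$ under $\mathcal Q$, and has $L^2$ norm at most $(2d^{-3})^{p+q}$. Dropping the frequencies $|\nu|\ge2^d$ thus costs $O(2^{-d/2})$ in $L^2$.

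Third, drop the nonconstant terms outside the event $\mathcal E=\{\|(Z_0,Z)\|\le2\sqrt d\}$. Their sum has $L^2$ norm at most $1$, and $\mathcal Q(\mathcal E^c)=e^{-\Omega(d)}$, so Cauchy–Schwarz applies.

What remains is
$$R_t=1+\mathbf 1_{\mathcal E}\sum_{1\le p+q\le J}\ \sum_{1\le\nu<2^d}\frac{\epsilon_0^p\epsilon^q}{p!\,q!}\,\mathrm{He}_p(Z_0)\,H_q(u,Z)\cdot2\operatorname{Re}\big[\hat g_{pq}(\nu)\,\mathrm e(\nu\phi)\big].$$

*Separating the key.* On $\{\pm1\}^d$, both $\langle u,Z\rangle$ and $\|u\|^2=\alpha^2(\|P\|^2+d+2\langle P,t\rangle)$ are affine functions of $t$ with known coefficients. The absolute values of these coefficients sum to at most $2\|Z\|$ and $4$, respectively.

Expand (B.2) into multiples of monomials $t^I$, without combining terms. On $\mathcal E$, (B.1) shows that the total absolute weight is
$$W_q\le2^q\,\mathbb E(\|Z\|+G)^q\le(6\sqrt d)^q.$$
We can efficiently draw a term with probability proportional to its absolute weight: draw $l$, and then one term from each affine factor. If $\varsigma$ is its sign and $t^I$ its monomial, then $H_q(u,Z)=W_q\,\mathbb E[\varsigma t^I]$ for every $t$.

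*The reduction.* Draw $(Z_0,Z)\sim\mathcal N(0,I_{d+1})$. Outside $\mathcal E$, output it with an independent uniform $a$. On $\mathcal E$, draw:

- a uniform pair $(p,q)$ among the $N\le(J+1)^2$ pairs with $1\le p+q\le J$;
- a term $(\varsigma,I)$ as above;
- a frequency $\nu$, by choosing one of the $d$ dyadic blocks of $[1,2^d)$ uniformly and then a uniform integer in it. Its probability is $\pi_\nu\ge1/(d\nu)$.

Set
$$\zeta=N\,\frac{\epsilon_0^p\epsilon^q}{p!\,q!}\,\mathrm{He}_p(Z_0)\,W_q\,\varsigma\,\frac{2\hat g_{pq}(\nu)}{\pi_\nu}.$$
This is efficiently computable, since $g_{pq}$ is piecewise polynomial. By (B.1) and (B.4),
$$|\zeta|\le(J+1)^3\,\Gamma d\,(6d^{-2})^{p+q}\le1/2.$$
Obtain $a$ from Lemma 2, and output $(a,Z_0,Z)$.

Now average over $(p,q,\varsigma,I,\nu)$. Up to negligible error, LWE samples with key $t$ yield the density $R_t$ relative to $\mathcal Q$, while uniform samples yield $\mathcal Q$. Repeating the reduction on fresh samples proves the lemma. ∎

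## C Proofs for the Full Batch

### C.1 Construction and Notation

Set
$$\epsilon=\kappa^{-3},\qquad\eta=1-\sqrt{1-\epsilon^2},\qquad\theta=1-\eta/d,\qquad K=\lceil3\kappa d/\eta\rceil,\qquad T=\kappa^4.$$
Then $\epsilon^2/2\le\eta\le\epsilon^2$, $n<K\le7\kappa^8$, and $\theta^K\le e^{-3\kappa}$.

The first $n$ ridges carry the targets. For $k<n$, let $\alpha_k=\kappa^{-2}$, and let $P_k$ be a nearest point of $2\mathbb Z^d$ to $\kappa^2z_k$. For $k\ge n$, let $\alpha_k=d^{-1/2}$ and $P_k=0$. In both cases $\alpha_k(\|P_k\|+\sqrt d)\le2$.

Draw independent uniform keys $t_0,\dots,t_{K-1}\in\{\pm1\}^d$, and define
$$u_k=\alpha_k(P_k+t_k),\qquad L_0=I,\qquad L_{k+1}=L_k(I-\epsilon^2u_ku_k^\top)^{1/2},\qquad M_k=\theta^{-k}L_k.$$
The $k$-th ridge is
$$F_k(v)=A_k\Psi(\langle s_k,v\rangle),\qquad s_k=\sqrt d\,M_k(P_k+t_k),\qquad A_k=\frac{\epsilon\alpha_k\theta^k}{\sqrt d}.$$
Its gradient is
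$$\nabla F_k(v)=\epsilon\,\Psi'(\langle s_k,v\rangle)\,L_ku_k. \tag{C.1}$$

For each $k<K$ and each kink $\omega\in(-T,T)$ of $\Psi$, the batch $S$ contains the example
$$(x,y)=\big(-s_k/\omega,\ A_k\Delta_\omega|\omega|\big).$$

Write $F_S(v)=\sum_iy_i[\langle v,x_i\rangle+1]_+$ and $\mathsf DF=(F,\nabla F)$. To track the noise in the value coordinate, let
$$\sigma_k^2=\tau^2\sum_{l=k}^\infty A_l^2,\qquad \bar L_k=\operatorname{diag}(\sigma_k,L_k),\qquad\sigma=\sigma_0.$$
The sequence $\alpha_k$ is nondecreasing and bounded by $d^{-1/2}$, and $\epsilon^2/(2d)\le1-\theta^2\le2\epsilon^2/d$. Summing geometric series gives the first two of the following bounds, and $\sigma\ge\tau A_0$ gives the third:
$$\frac{\tau A_k}{\sigma_k}\le\sqrt{1-\theta^2}\le\epsilon,\qquad\sigma_k\le\theta^k,\qquad\sigma\ge\kappa^{-6}. \tag{C.2}$$

### C.2 Helper Lemmas

**Lemma 4.** *We have $\|M_k-I\|=O(\kappa^{-5})$ for $k\le n$. With overwhelming probability, $\|M_k-I\|\le1/10$ for all $k\le K$.*

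*Proof.* Each factor $\theta^{-1}(I-\epsilon^2u_ku_k^\top)^{1/2}$ is within $O(\epsilon^2)$ of $I$. Since $n\le\kappa$, the first claim follows.

For $k\ge n$, we have $\|u_k\|=1$ and $\mathbb Eu_ku_k^\top=I/d$. Hence
$$M_{k+1}-M_k=\frac\eta\theta\,M_k\big(I/d-u_ku_k^\top\big)$$
is a martingale difference. Stop the martingale when $\|M_k-I\|$ first exceeds $1/10$. Its increments then have norm at most $2\eta$. Stopping requires some entry of $M_k-M_n$ to exceed $1/(20d)$ in absolute value. Since $d^2K\eta^2\le4\kappa^{-2}$, Azuma's inequality bounds the probability of this by $2d^2e^{-\Omega(\kappa^2)}$. ∎

**Lemma 5.** *Claims 1 and 2 of Theorem 2 hold. With overwhelming probability, $|y|\|x\|\le5\epsilon\Gamma$ for all examples, and $|y|\|x\|\ge\epsilon/(2\Gamma)$ for the copies of the targets.*

*Proof.* We have $B\le2T\Gamma K\le\kappa^{13}$. On the event of Lemma 4, $\|s_k\|\le3\sqrt d\,\kappa^2$. As $1/\Gamma\le|\omega|\le T$ and $|\Delta_\omega|\le2\Gamma$, it follows that $\|x\|\le\kappa^3$ and $|y|\le\kappa$. Moreover,
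$$|y|\|x\|=\epsilon|\Delta_\omega|\,\|L_ku_k\|\le5\epsilon\Gamma.$$

For $k<n$, choose a kink $\omega$ within distance $1$ of $-\sqrt d\,\kappa^2$. The corresponding input is $x=(1+O(\kappa^{-2}))M_ku_k$, and $\|u_k-z_k\|\le2\sqrt d/\kappa^2$. Thus $\|x-z_k\|\le1/\kappa$. Its label satisfies $|y|=(1+o(1))\epsilon|\Delta_\omega|$. This gives $|y|>2\rho$ and $|y|\|x\|\ge\epsilon/(2\Gamma)$.

It remains to check separation. The input of any other kink $\omega'$ of the same ridge is at distance
$$\|x\|\,\frac{|\omega-\omega'|}{|\omega'|}\ge\frac1{2\Gamma T}\ge\kappa^{-5}.$$

For different ridges, fix any $l<K$ and condition on keys $t_0,\dots,t_{l-1}$ for which $\|M_l-I\|\le1/10$. The vector $s_l/\sqrt d$ takes $2^d$ equally likely values. They are at least $1.8$ apart and lie in a ball of radius $1.1\sqrt d$. Those within $1/2$ of a given line have projections onto it more than $1$ apart, so there are at most $3\sqrt d$ of them.

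With overwhelming probability, each $s_l/\sqrt d$ is therefore at distance at least $1/2$ from all earlier lines $\mathbb Rs_{l'}$. The sine of the angle between any two lines is then at least $1/(6\kappa^2)$. So $x$ is at distance at least $1/(12\kappa^2)$ from every other line. ∎

**Lemma 6.** *For every $b\ne0$ and almost every $w$,*
$$g_S(w,b)=\mathcal T_{w,b}\big(\mathsf DF_S(w/b)\big).$$
*Moreover, $F_S=\sum_{k<K}F_k$ on the set where $|\langle s_k,v\rangle|<T$ for all $k$.*

*Proof.* The function $\Psi$ vanishes near the integers $0$ and $\pm T$. Hence
$$\Psi(r)\mathbf 1_{[0,T]}(r)=\sum_{0<\omega<T}\Delta_\omega[\omega-r]_+,$$
because both sides have the same slope changes and vanish for large $r$. Adding the corresponding identity on $[-T,0]$ gives
$$\Psi(r)\mathbf 1_{[-T,T]}(r)=\sum_{|\omega|<T}\Delta_\omega|\omega|\,[1-r/\omega]_+ .$$
This proves the second claim.

Near $v=0$, every term of $F_S$ is active and $F_S$ vanishes. Therefore $\sum_iy_i(x_i,1)=0$. Using $[-r]_+=[r]_+-r$ when $b<0$, we obtain for both signs of $b$
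$$\sum_iy_i[\langle w,x_i\rangle+b]_+=|b|\,F_S(w/b).$$
The value of this function and its derivatives in $w$ and $b$ are the three components of $g_S$. Differentiating the right side gives the first claim. ∎

### C.3 Main Proofs

Since the biases are independent of the weights and the keys, we may fix them. Let $v_j\sim\mathcal N(0,b_j^{-2}I_d)$ and $\bar\xi_j\sim\mathcal N(0,I_{d+1})$ be independent of each other and of the keys. For $0\le k\le K$, define the hybrid
$$\mathsf H_k=\Big(v_j,\ \sum_{l<k}\mathsf DF_l(v_j)+\bar L_k\bar\xi_j\Big)_{j\le m}.$$

**Lemma 7.** *Under Assumption 1, $\mathsf H_0$ and $\mathsf H_K$ are indistinguishable for every polynomial $m$.*

*Proof.* Suppose not. Since $K$ is polynomial, some efficient test distinguishes $\mathsf H_k$ from $\mathsf H_{k+1}$ with non-negligible advantage, for some $k=k(d)$. By Lemma 4 and averaging, we can fix $t_0,\dots,t_{k-1}$ so that $\|M_k-I\|\le1/10$ and the advantage remains non-negligible. This fixes $\bar L_k$ and $F_0,\dots,F_{k-1}$, while $t_k$ remains uniform.

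Let $\Lambda=\sqrt d\,M_k^\top$ and $a_j=\Lambda v_j\bmod1$. Then
$$\langle s_k,v_j\rangle=\langle a_j,P_k+t_k\rangle\pmod1.$$
The Fourier coefficient of the law of $a_j$ at $\mathbf n\in\mathbb Z^d$ is
$$\exp\big(-2\pi^2\|\Lambda^\top\mathbf n\|^2/b_j^2\big)\le e^{-d\|\mathbf n\|^2}.$$
Summing over $\mathbf n\ne0$ shows that $a_j$ is negligibly close to uniform.

Given $a_j$, the vector $v_j$ is a discrete Gaussian on $\Lambda^{-1}(a_j+\mathbb Z^d)$, with standard deviation parameter $1/|b_j|\ge1$. Such a law can be sampled efficiently, to negligible error, whenever this parameter exceeds the longest vector of a known basis by a factor $\omega(\sqrt{\log d})$ [23, Theorem 4.1]. The columns of $\Lambda^{-1}$ have length at most $2/\sqrt d$, so the condition holds.

Apply Lemma 3 with $P=P_k$, $\alpha=\alpha_k$ and $\epsilon_0=\tau A_k/\sigma_k$, as (C.2) permits. Given its $j$-th sample $(a,Z_0,Z)$, draw $v_j$ conditionally on $a_j=a$, and output
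$$\Big(v_j,\ \sum_{l<k}\mathsf DF_l(v_j)+\bar L_k(Z_0,Z)\Big).$$
Samples from $\mathcal Q$ produce $\mathsf H_k$, up to negligible error. For samples from $\mathcal Q_{t_k}$, equation (C.1) and the identity $\sigma_{k+1}=\sigma_k\sqrt{1-\epsilon_0^2}$ give
$$\bar L_k(Z_0,Z)=\mathsf DF_k(v_j)+\bar L_{k+1}(\xi_0,\xi).$$
These samples therefore produce $\mathsf H_{k+1}$, up to negligible error. This contradicts Lemma 3. ∎

We next remove the remaining noise. For an orthogonal matrix $U$, let $US$ be the batch with inputs $Ux_i$. Let $\Pi_U$ be the map that sends the $j$-th entry $(v,(Y_0,Y))$ of a hybrid to $w=b_jUv$, the bias $b_j$, and the rounding of $\mathcal T_{w,b_j}(Y_0,UY)$.

**Lemma 8.** *Suppose that Assumption 1 holds. Let $U$ be the identity or an independent Haar-random orthogonal matrix. Then $\Pi_U(\mathsf H_0)$ is a blank view and is independent of $U$. With overwhelming probability, $\Pi_U(\mathsf H_K)$ equals the view of $US$.*

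*Proof.* The first claim follows from the rotation invariance of $\mathsf H_0$.

On the event of Lemma 4, $\langle s_k,v_j\rangle$ has standard deviation at most $3\kappa^{7/2}$ given the keys. Thus, with overwhelming probability, $|\langle s_k,v_j\rangle|<T$ for all $j,k$. Also $\|\bar L_K\|\le1.1e^{-3\kappa}$, and $\mathcal T_{w_j,b_j}$ has operator norm at most $2+\|v_j\|$.

Rotating the inputs and the weights together rotates the middle component of $g_S$ and preserves the other two. By Lemma 6, with overwhelming probability, every coordinate that $\Pi_U$ rounds is therefore within $e^{-\kappa}$ of the corresponding coordinate of $g_{US}(w_j,b_j)$.

The two roundings then agree unless a coordinate rounded by $\Pi_U$ is within $e^{-\kappa}$ of $\rho(\mathbb Z+\frac12)$. Under $\mathsf H_0$, and given the weights, each such coordinate is Gaussian with standard deviation at least $\sigma/\kappa\ge\kappa^{-7}$. A unimodal density bounded by $\kappa^7$ sums to at most $1/\rho+\kappa^7$ over any translate of $\rho\mathbb Z$. So each coordinate is that close to a rounding boundary with probability at most $2e^{-\kappa}(2^\kappa+\kappa^7)$, which is negligible.

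Whether some coordinate is that close can be tested efficiently. By Lemma 7, this event is also negligible under $\mathsf H_K$. ∎

*Proof of Theorem 2.* Lemma 5 gives claims 1 and 2. Lemmas 7 and 8, with $U=I$, give claim 3. ∎

*Proof of Theorem 3.* Suppose that an attack succeeds with non-negligible probability. By picking a random element of its list, we get an attack $\mathcal A$ that outputs one unit vector and succeeds with probability at least $d^{-c}$, for some constant $c$ and infinitely many $d$.

Take a hybrid of width $2m$, with the list of biases repeated twice, and split it into halves $\mathsf H$ and $\mathsf H'$. Draw independent Haar matrices $U,U'$, and compute
$$\hat x=U^\top\mathcal A(\Pi_U(\mathsf H)),\qquad\hat x'=U'^\top\mathcal A(\Pi_{U'}(\mathsf H')).$$
Accept with probability $\langle\hat x,\hat x'\rangle^{2r}$, for a constant integer $r$ chosen below.

Under $\mathsf H_0$, Lemma 8 shows that $\hat x$ and $\hat x'$ are independent and uniform on the sphere. Let $\Theta_0$ be the moment tensor of order $2r$ of the uniform law. The acceptance probability is
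$$\mu=\|\Theta_0\|^2\le(2r/d)^r.$$
By rotation invariance, $\langle\Theta_0,x^{\otimes2r}\rangle=\mu$ for every unit vector $x$.

Under $\mathsf H_K$, the two vectors are i.i.d. given the keys. Let $\Theta=\mathbb E[\hat x^{\otimes2r}\mid t_0,\dots,t_{K-1}]$. Since $\langle\Theta,\Theta_0\rangle=\mu$, the acceptance probability is
$$\mathbb E\|\Theta\|^2=\mu+\mathbb E\|\Theta-\Theta_0\|^2.$$

Every input of $S$ is parallel to some $\bar s_k=s_k/\|s_k\|$. By Lemma 8, $\max_k|\langle\hat x,\bar s_k\rangle|>d^{-1/2+\gamma}$ with probability at least $d^{-c}/2$. Consequently,
$$\mathbb E\|\Theta-\Theta_0\|\ \ge\ \frac1K\sum_{k<K}\mathbb E\langle\hat x,\bar s_k\rangle^{2r}-\mu\ \ge\ \frac{d^{-c}}{2K}\,d^{-r+2\gamma r}-\Big(\frac{2r}d\Big)^r.$$
Since $K$ is polynomial in $d$, a large enough constant $r$ makes the right side at least $d^{-r}$ for large $d$. By Jensen's inequality, the two acceptance probabilities then differ by at least $d^{-2r}$ for infinitely many $d$. This contradicts Lemma 7. ∎
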